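# Limits of Minimum-Variance Delayed Recursive State Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter of Chavan and Palanthandalam-Madapusi uses the current output of a linear system with unknown inputs to estimate the state $r$ steps earlier, and stores only that estimate. For non-square systems, unbiasedness leaves part of its gain free. In this paper we consider choosing the gains to minimize the time-averaged error variance of a time-invariant system with positive-definite noise covariances. With no delay, a Riccati recursion solves this problem. We show that for every fixed $r\ge1$, distinguishing an optimal variance of at most 1 from one of at least 2 is PSPACE-complete, even for single-input systems whose order depends only on $r$. We further construct, for all $T$ and $M$, a system of order $5r+13$ in which every convergent gain and every gain of period at most $T$ is at least $M$ times worse than optimal. The gain originally proposed as minimum-variance loses the same factor. Finally, we show that at fixed order the period required is, in the worst case, exponential in the length of the data and no larger.

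## 1. Introduction

When part of the input to a system is unmeasured, its effect may reach the sensors only after several time steps, and an unbiased estimator has to wait for it. For the system

$$x_{k+1}=Ax_k+He_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1.1}$$

with unknown input $e_k$, Chavan and Palanthandalam-Madapusi [1] proposed the filter

$$\hat x_k=A\hat x_{k-1}+L_k\,(y_{k+r}-CA^{r+1}\hat x_{k-1}), \tag{1.2}$$

where $r$ is the reconstruction delay. We index the gain by the time of the estimated state. The filter has the order of the system and uses one measurement per step. This paper asks how well its gain can be chosen.

The case $r=0$ is well understood. Kitanidis [2] derived the unbiased minimum-variance gain, and Kerwin and Prince [3] showed that his filter is optimal among all linear unbiased estimators. Input estimation and stability are treated in [4], [5]. For $r\ge1$, Sundaram and Hadjicostis [6] observed that the estimation error becomes correlated with the noise, and they enlarged the estimator to account for this. Delayed estimators of both states and inputs appear in [7]. In contrast, [1, Theorem 2.3] offers a Riccati-type minimum-variance gain for the unenlarged filter (1.2). Its derivation omits the correlation, and it is natural to look for a corrected formula.

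Our obstruction to such a formula comes from static output feedback. Stabilization by a constant gain with bounded entries is NP-hard [8], and the unconstrained problem was recently shown to be NP-hard as well [9]–[11]. Liu [12] proved that the continuous-time problem is complete for the existential theory of the reals, but solvable in polynomial time when the numbers of inputs and outputs are fixed. These results concern constant gains acting through a restricted input matrix. The gain in (1.2) may vary with time and may correct every state. We know of no earlier hardness result for this filtering problem.

In this paper we make three contributions. First, we show that with one step of delay, the requirement of small variance can force the gains to solve any prescribed bilinear recurrence, to any accuracy. Second, we deduce lower bounds at fixed system order: convergent and short-period gains can lose an arbitrary factor, and approximating the optimal time-averaged variance is PSPACE-hard. Third, we prove matching upper bounds on the period and on the complexity. The systems in the lower bounds are stable and minimum phase, although badly scaled.

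We begin with the error dynamics of the filter.

## 2. Variance of the Unbiased Filter with General Delay

Let $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$ and $e_k\in\mathbb R^p$, with $l\le n$ and $\operatorname{rank}H=p\ge1$. The noises $w_k$, $v_k$ are zero-mean, white and mutually uncorrelated, with constant covariances $Q,R\succ0$. We take $r\ge1$ and $\hat x_0=x_0$. Norms are Euclidean or spectral, and $\mathsf e_i$ is the $i$th coordinate vector. For rational data, $\ell$ denotes their total binary length.

### A. The Error Covariance

**Definition 2.1.** A gain sequence $L=(L_k)_{k\ge1}$ is *admissible* if it satisfies the unbiasedness condition of [1, Theorem 2.1],

$$L_k\,[\,CA^rH\ \ CA^{r-1}H\ \cdots\ CH\,]=[\,H\ \ 0\ \cdots\ 0\,]. \tag{2.1}$$

For such gains the error $\varepsilon_k\triangleq x_k-\hat x_k$ does not depend on $x_0$ or $e$, so we set both to zero. Then

$$\xi_k=A\varepsilon_{k-1}+w_{k-1},\qquad \nu_k=CA^r\xi_k+\sum_{j=0}^{r-1}CA^{r-1-j}w_{k+j}+v_{k+r},\qquad \varepsilon_k=\xi_k-L_k\nu_k, \tag{2.2}$$

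where $\xi_k$ is the prediction error and $\nu_k$ is the bracket in (1.2). Next, we define

$$P_k\triangleq\mathbb E[\varepsilon_k\varepsilon_k^{\rm T}],\qquad J(L)\triangleq\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\operatorname{tr}P_k,\qquad J^*\triangleq\inf_{L\text{ admissible}}J(L).$$

Note that scaling $Q$ and $R$ by a common factor scales $J$ by that factor.

A *scenario* assigns deterministic values to the noise samples. Samples that are not mentioned are zero. Its *size* is $\big(\sum_j w_j^{\rm T}Q^{-1}w_j+v_j^{\rm T}R^{-1}v_j\big)^{1/2}$.

**Lemma 2.1.** In any scenario, $\|\varepsilon_k\|$ is at most $\sqrt{\operatorname{tr}P_k}$ times the size. Samples on which $\varepsilon_k$ does not depend may be left out of the size.

**Proof.** The error is a matrix $\mathcal E$ applied to the whitened samples, and $\|\mathcal E\|^2\le\operatorname{tr}\mathcal E\mathcal E^{\rm T}=\operatorname{tr}P_k$. □

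**Definition 2.2.** System (1.1) is *elementary* if its data are rational, $p=1$, $A$ is nilpotent, $Q$ and $R$ are diagonal, it has no nonzero invariant zeros, and $CA^jH\ne0$ exactly when $j=r$.

For an elementary system, $r$ is the only delay for which (2.1) is solvable.

### B. Embedding Static Output Feedback

Consider a rational plant with nilpotent $F$ under time-varying static output feedback,

$$z_{k+1}=Fz_k+Gu_k,\qquad u_k=K_kNz_k. \tag{2.3}$$

Let it have $n_0$ states, $m_0$ inputs and $l_0$ outputs, and write

$$\Phi_{k,j}\triangleq(F+GK_{k+j-1}N)\cdots(F+GK_kN),\qquad \Phi_{k,0}=I.$$

We construct a system (1.1) of order $n=n_0+2m_0+2rl_0+r+1$. Fix positive integers $h,\Gamma,\kappa$ with $\kappa\ge\max\{n,\ h+1,\ \|[F\ G]\|,\ \|N\|\}$, and set

$$\sigma=\frac1{21\kappa^7},\qquad \Lambda=\frac{48\kappa^5\Gamma^4}{\sigma^3},\qquad \tau=\frac\sigma\Lambda .$$

The state consists of $z\in\mathbb R^{n_0}$, two blocks $u,\mu\in\mathbb R^{m_0}$, and three delay lines with cells $a^1,\dots,a^r\in\mathbb R^{l_0}$, $b^1,\dots,b^r\in\mathbb R^{l_0}$ and $c^0,\dots,c^r\in\mathbb R$. With $+$ denoting the next value, the matrices $A,H,C$ are defined by

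$$\begin{aligned}
&z_+=Fz+Gu, && u_+=\tau^{-1}\mu, && \mu_+=0,\\
&a^1_+=\tau Nz+\Lambda b^1, && b^1_+=0, && c^0_+=e,\\
&a^{j+1}_+=a^j, && b^{j+1}_+=b^j, && c^{j+1}_+=c^j,\\
&y=(\tau^{-1}a^r,\ \tau^{-1}b^r,\ c^r).
\end{aligned} \tag{2.4}$$

The covariances are diagonal, with the following standard deviations:

- $1$ in the first coordinate of $z$;
- $\sigma$ in the other coordinates of $z$ and in $u$;
- $\tau$ in $b^1$;
- $\tau^2$ in all other states and in all outputs. We call these samples *faint*.

The matrix $A$ is nilpotent, $CA^rH=\mathsf e_l$, and the other Markov parameters vanish. In a zero direction, $c^r=0$ forces the whole line $c$ and the input to vanish, so every invariant zero is an eigenvalue of $A$. Hence the system is elementary. Condition (2.1) says only that the last column of $L_k$ equals $H$.

Superscripts denote blocks. For instance, $L^{\mu b}_k$ maps the output of line $b$ to the state $\mu$. Let $\omega_k\triangleq\tau^{-1}w_k^{b^1}$, which has identity covariance. Then (2.2) gives

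$$\begin{aligned}
\xi^z_k&=F\varepsilon^z_{k-1}+G\varepsilon^u_{k-1}+w^z_{k-1}, & \nu^a_k&=N\xi^z_k+\Lambda\omega_{k-1}+d^a_k,\\
\xi^u_k&=\tau^{-1}\varepsilon^\mu_{k-1}+w^u_{k-1}, & \nu^b_k&=\omega_k+d^b_k,\\
\xi^\mu_k&=w^\mu_{k-1}, & \varepsilon^i_k&=\xi^i_k-L^{ia}_k\nu^a_k-L^{ib}_k\nu^b_k\quad(i=z,u,\mu).
\end{aligned} \tag{2.5}$$

Here $d^a_k$ and $d^b_k$ are fixed combinations of faint samples, each with mean square norm at most $n\tau^2$. No other block of the gain affects (2.5).

The mechanism resembles a one-time pad. The useful signal $N\xi^z_k$ is masked by a large noise, whose value the delay reveals one step early. The filter can afford to store this value only in $\mu$, which feeds only $u$. It can therefore use the signal only through $u$, as in (2.3). Making an error now in order to help a later decision is a form of the signalling found by Witsenhausen [13].

### C. Necessary Conditions for Small Variance

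**Lemma 2.2.** Let $L$ be admissible, let $k\ge2$, and suppose $\operatorname{tr}P_j\le\Gamma^2$ for $j=k-1,k,k+1$. Then

$$\|L^{za}_k\|\le\eta,\qquad \tau^{-1}\|L^{\mu a}_k\|\le\eta,\qquad\text{where }\eta\triangleq\frac{\sigma}{12\kappa^3\Gamma}.$$

**Proof.** Let $\zeta$ be a unit vector. Define a scenario by $\omega_{k-1}=\zeta/\Lambda$ and then, successively,

$$w^z_j=-F\varepsilon^z_j-G\varepsilon^u_j,\qquad j=k-1,\ k.$$

This is well defined because $\varepsilon_j$ does not depend on $w^z_i$ for $i\ge j$. The size starts at $1/\Lambda$. By Lemma 2.1, each of the two additions multiplies it by at most $1+\kappa\Gamma/\sigma\le2\kappa\Gamma/\sigma$. Hence

$$\|\varepsilon_k\|,\ \|\varepsilon_{k+1}\|\le\Gamma(2\kappa\Gamma/\sigma)^2/\Lambda=\eta.$$

In this scenario $\xi^z_k=\xi^z_{k+1}=0$. Therefore $\nu^a_k=\zeta$ and $\nu^b_k=\nu^a_{k+1}=\nu^b_{k+1}=0$. It follows from (2.5) that $\varepsilon^z_k=-L^{za}_k\zeta$ and $\varepsilon^u_{k+1}=-\tau^{-1}L^{\mu a}_k\zeta$. □

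**Lemma 2.3.** Let $L$ be admissible, set $K_j=-L^{ua}_j$, and let $k\ge2$. If $\operatorname{tr}P_j\le\Gamma^2$ for $k-1\le j\le k+h+1$, then

$$\|\Phi_{k,j}\mathsf e_1\|\le2\Gamma,\qquad 0\le j\le h.$$

**Proof.** Write $\zeta_j=\Phi_{k,j}\mathsf e_1$ and consider the scenario

$$w^z_{k-1}=\mathsf e_1,\qquad w^z_{k+j}=FL^{za}_{k+j}N\zeta_j,\qquad w^u_{k+j}=\tau^{-1}L^{\mu a}_{k+j}N\zeta_j\qquad(0\le j<h).$$

We have $\xi^z_k=\zeta_0$ and $\xi^u_k=0$. If $\xi^z_{k+j}=\zeta_j$ and $\xi^u_{k+j}=0$, then (2.5) gives

$$\varepsilon^z_{k+j}=(I-L^{za}_{k+j}N)\zeta_j,\qquad \varepsilon^u_{k+j}=K_{k+j}N\zeta_j,\qquad \varepsilon^\mu_{k+j}=-L^{\mu a}_{k+j}N\zeta_j.$$

For $j<h$ this yields $\xi^z_{k+j+1}=\zeta_{j+1}$ and $\xi^u_{k+j+1}=0$. Thus these identities hold for all $j\le h$.

Next, suppose $\|\zeta_i\|\le2\Gamma$ for all $i<j$. The error $\varepsilon_{k+j}$ depends only on those samples of the scenario that precede time $k+j$. By Lemma 2.2, their size is at most

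$$1+h\cdot2\kappa^2\eta\cdot2\Gamma/\sigma\le4/3.$$

Since $\kappa\eta\le1/3$, Lemma 2.1 gives $\frac23\|\zeta_j\|\le\|\varepsilon^z_{k+j}\|\le\frac43\Gamma$. The result follows by induction. □

### D. Sufficient Conditions for Small Variance

**Lemma 2.4.** Suppose that $\|K_k\|\le\kappa$, $\|\Phi_{k,j}\|\le\kappa$ and $\Phi_{k,h+1}=0$ for all $k,j$. Let $L_k$ have last column $H$, blocks

$$L^{ua}_k=-K_k,\qquad L^{\mu b}_k=\sigma K_{k+1},$$

and zeros elsewhere. Then, for all large $k$,

$$\sqrt{\operatorname{tr}P_k}\le1+\Big(\sum_{j=0}^h\big(\|\Phi_{k-j,j}\mathsf e_1\|^2+\|K_kN\Phi_{k-j,j}\mathsf e_1\|^2\big)\Big)^{1/2}. \tag{2.6}$$

**Proof.** Write $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$. From (2.5),

$$\varepsilon^z_k=\xi^z_k,\qquad \varepsilon^\mu_k=w^\mu_{k-1}-\sigma K_{k+1}(\omega_k+d^b_k),$$

so $\operatorname{rms}(\varepsilon^\mu_k)\le3\kappa^2\sigma$. Since $\sigma/\tau=\Lambda$, the terms in $\omega_{k-1}$ cancel in $\varepsilon^u_k$ for $k\ge2$, leaving

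$$\varepsilon^u_k=K_kN\varepsilon^z_k+d^u_k,\qquad d^u_k=\tau^{-1}w^\mu_{k-2}+w^u_{k-1}+K_k(d^a_k-\Lambda d^b_{k-1}),$$

with $\operatorname{rms}(d^u_k)\le4\kappa^2\sigma$. Let $\theta_k$ be the first coordinate of $w^z_k$. Then

$$\varepsilon^z_{k+1}=(F+GK_kN)\varepsilon^z_k+\mathsf e_1\theta_k+d^z_k,\qquad \operatorname{rms}(d^z_k)\le5\kappa^3\sigma.$$

Define $\tilde z_k=\sum_{j=0}^h\Phi_{k-j,j}\mathsf e_1\theta_{k-j-1}$. For large $k$ it follows that

$$\operatorname{rms}(\varepsilon^z_k-\tilde z_k)\le5\kappa^5\sigma,\qquad \operatorname{rms}(\varepsilon^u_k-K_kN\tilde z_k)\le9\kappa^7\sigma,\qquad \operatorname{rms}(\varepsilon^z_k)\le2\kappa^2.$$

It remains to consider the $3r+1\le\kappa$ cells of the delay lines. Apart from faint noise of rms at most $\kappa\tau^2$, the error in a cell is a delayed copy of $\tau N\varepsilon^z_{k-1}+\sigma\omega_{k-2}$ in line $a$, a delayed copy of $\tau\omega_{k-1}$ in line $b$, and zero in line $c$. Each cell thus has rms error at most $4\kappa^3\sigma$.

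Altogether, $\varepsilon_k$ differs from $(\tilde z_k,K_kN\tilde z_k,0,\dots,0)$ by at most $(3+5+9+4)\kappa^7\sigma=1$ in rms. This gives (2.6). □

## 3. Gains That Solve a Bilinear Recurrence

For $s\in\mathbb R^m$, write $\bar s=(1,s)\in\mathbb R^{m+1}$.

**Definition 3.1.** A *bilinear recurrence* with $m$ variables and $q$ equations has the form

$$(\alpha_i\bar s_{k+1})(\beta_i\bar s_k)=\gamma_i\bar s_k,\qquad i=1,\dots,q, \tag{3.1}$$

where $\alpha_i,\beta_i,\gamma_i$ are rational row vectors. The *residual* of a step is the largest absolute difference between the two sides.

**Theorem 3.1.** Let $r,S,\Gamma,\rho$ be positive integers, and let the rows in (3.1) have norm at most $S$. For fixed $r$, one can construct in polynomial time an elementary system with

$$n=(4q+1)(m+1)+(2q+3)r+3,\qquad l=2q+3,$$

and select $m$ entries of $-L_k$, forming a vector $s(L_k)$, such that the following hold.

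*i)* If some sequence $(s_k)_{k\in\mathbb Z}$ has $\|\bar s_k\|\le S$ and all residuals at most $1/\rho$, then some admissible gain achieves $\operatorname{tr}P_k\le J_0\triangleq16qS^8$ for all large $k$. This gain is constant if the sequence is.

*ii)* Let $T\ge1$, and let $L$ be admissible with $J(L)<\Gamma^2/(T+4q+3)$. Then there are arbitrarily large $k$ for which the vectors $s_j=s(L_j)$, $k\le j\le k+T$, satisfy $\|\bar s_j\|\le2\Gamma$ and have residuals at most $6S\Gamma^2/\rho$.

**Proof.** We build a plant (2.3) that tests each equation at its own time lag. A related separation of products by polynomial degree is used for constant gains in [12].

The plant has blocks $z^0\in\mathbb R$, $z^1,\dots,z^{4q-1}\in\mathbb R^{m+1}$ and $z^{4q}\in\mathbb R$. Its input is $(u',u'')\in\mathbb R^m\times\mathbb R$. With $j_i=2q+2i-2$, let

$$z^0_+=0,\qquad z^1_+=(z^0,u'),\qquad z^{j+1}_+=z^j\quad(1\le j\le4q-2),$$

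$$z^{4q}_+=\rho\Big(u''-\sum_{i=1}^q(\alpha_iz^{j_i}+\gamma_iz^{j_i+1})\Big),\qquad Nz=\Big(z^0,\ \big(\mathsf e_1^{\rm T}z^{j_i}+\beta_iz^{j_i+1}\big)_{i=1}^q\Big).$$

We apply (2.4) with $h=4q$ and $\kappa=2n\rho S^4$, which gives the stated dimensions. Partition

$$K_k=-L_k^{ua}=\begin{bmatrix}s_k&*\\ *&g_k^{\rm T}\end{bmatrix},\qquad s_k\in\mathbb R^m,\quad g_k\in\mathbb R^q,$$

and define $s(L_k)=s_k$.

First, we compute $\zeta_j=\Phi_{k,j}\mathsf e_1$ for arbitrary gains. For $1\le j\le4q-1$, block $j$ of $\zeta_j$ equals $\bar s_k$. We have $N\zeta_j=0$ for $1\le j<2q$, so no further signal enters block 1 before lag $2q+1$. Such a signal cannot reach the tapped blocks $2q,\dots,4q-1$ before lag $4q$. Therefore, whatever the starred entries are, the last coordinates of $\zeta_{j_i+1}$ and $\zeta_{j_i+2}$ are, respectively,

$$\rho\,(g_{k+j_i,i}-\alpha_i\bar s_k)\qquad\text{and}\qquad\rho\,(g_{k+j_i+1,i}\,\beta_i\bar s_k-\gamma_i\bar s_k). \tag{3.2}$$

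To prove *i)*, set the starred entries to zero and let $g_{k,i}=\alpha_i\bar s_{k-j_i}$, so that $|g_{k,i}|\le S^2$. The closed loop is strictly block lower triangular with $h+1$ blocks, so $\Phi_{k,h+1}=0$. Each coordinate vector evolves into a single block of norm at most $S$, together with a last coordinate of size at most $2\rho S^4$. Thus Lemma 2.4 applies.

The first quantity in (3.2) is now zero, the second has size at most 1, and the last coordinate of $\zeta_j$ vanishes at all other lags. The state terms in (2.6) therefore total at most $4qS^2+q$. The input is nonzero at no more than $2q+1$ lags and has norm at most $S^4$. Hence $\sqrt{\operatorname{tr}P_k}\le1+\sqrt{8q}\,S^4\le\sqrt{J_0}$.

To prove *ii)*, note that there are arbitrarily late intervals $[k-1,\,k+T+4q+1]$ throughout which $\operatorname{tr}P_j\le\Gamma^2$. Otherwise we would have $J(L)\ge\Gamma^2/(T+4q+3)$. Lemma 2.3 then applies at each starting time $j\in[k,k+T]$, and gives $\|\bar s_j\|\le2\Gamma$.

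For $k\le j<k+T$, use the first quantity in (3.2) at starting time $j+1$ and the second at starting time $j$. With $g=g_{j+j_i+1,i}$, they give

$$|g-\alpha_i\bar s_{j+1}|\le2\Gamma/\rho,\qquad |g\,\beta_i\bar s_j-\gamma_i\bar s_j|\le2\Gamma/\rho.$$

The residual is thus at most $(2\Gamma/\rho)(1+2S\Gamma)\le6S\Gamma^2/\rho$. □

## 4. Lower Bounds for Non-square Systems

### A. Convergent and Periodic Gains

**Theorem 4.1.** For all positive integers $r,T,M$ there is an elementary system with $n=5r+13$ and $l=5$ such that $J^*\le1$, while every admissible gain with $J(L)<M$ satisfies

$$\limsup_{k\to\infty}\ \min_{1\le j\le T}\|s(L_{k+j})-s(L_k)\|\ge\frac1{2T+3}. \tag{4.1}$$

In particular, $J(L)\ge M$ for every admissible gain that converges or has period at most $T$. For fixed $r$, the data have length $O(\log 2TM)$.

**Proof.** Let

$$S=2T+3,\qquad \varphi=\pi/S,\qquad J_0=16S^8,\qquad \Gamma=MJ_0(T+7),\qquad \rho=7S^3\Gamma^2.$$

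Choose a rational $t$ of length $O(\log 2TM)$ with $|t-\tan\varphi|\le1/(4\rho\Gamma^2)$. We apply Theorem 3.1, with $m=q=1$, to

$$s_{k+1}(1-ts_k)=s_k+t. \tag{4.2}$$

Replacing $t$ by $\tan\varphi$ changes the residual by at most $|t-\tan\varphi|\,\|\bar s_k\|\,\|\bar s_{k+1}\|$. This is at most $1/\rho$ when both norms are at most $2\Gamma$. After the replacement, and with $s_k=\tan\vartheta_k$, the residual equals

$$\left|\frac{\sin(\vartheta_{k+1}-\vartheta_k-\varphi)}{\cos\varphi\,\cos\vartheta_k\,\cos\vartheta_{k+1}}\right|. \tag{4.3}$$

The sequence $s_k=\tan k\varphi$ makes (4.3) zero. Since $S$ is odd, $|\cos k\varphi|\ge\sin(\pi/(2S))\ge1/S$, so $\|\bar s_k\|\le S$. Part *i)* gives $J^*\le J_0$.

Next, suppose $J(L)<MJ_0$ and put $\vartheta_k=\arctan s(L_k)$. By part *ii)*, there are arbitrarily late runs of $T$ steps on which (4.3) is at most $6/(7S^2)+1/\rho\le1/S^2$. In each such step, $\vartheta$ advances by $\varphi$ modulo $\pi$, with error at most $\pi/(2S^2)$.

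For $1\le j\le T$ we have $\pi/S\le j\varphi\le\pi/2$, and the error accumulated over $j$ steps is at most $\pi/(4S)$. If the run starts at $k$, it follows that

$$|s(L_{k+j})-s(L_k)|\ge|\vartheta_{k+j}-\vartheta_k|\ge3\pi/(4S)>1/S.$$

Finally, divide $Q$ and $R$ by $J_0$. □

With a delay of one time step, these systems have 18 states.

### B. Complexity of the Minimum Variance

**Theorem 4.2.** For each $r\ge1$ there are an order $n$ and a constant $c>0$ such that, for elementary systems of order $n$, it is PSPACE-hard to distinguish $J^*\le1$ from $J^*\ge2^{1+c\ell}$.

Simulating machines with a few real registers, and relating precision to space, are known ideas [14], [15]. Here the simulation must also tolerate an error at every step and an arbitrary starting point.

**Proof.** Fix a deterministic linear bounded automaton whose language is PSPACE-complete, such as a padded form of quantified Boolean formulas [16]. Assume that it erases its tape and returns its head before accepting. Encode its configurations as binary words, using a fixed number of bits per cell.

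A fixed finite automaton $\mathcal D$, reading two words in parallel, recognizes when the second configuration follows the first. Number its states with integers, the initial state being 1. The following question is then PSPACE-hard: given distinct $B$-bit words $I_0$ and $I_1$, is there a chain of words from $I_0$ to $I_1$ whose consecutive pairs $\mathcal D$ accepts? We identify words with integers, least significant bit first.

*The rules.* We use five registers $X=(O,U,V,W,Z)$. They hold the state of $\mathcal D$, the unread part of a word, the written part of its successor, a place value and a clock. There is one Read rule for each transition $o\to o'$ on bits $(b,b')$. There is one Turn rule and one Restart rule for each accepting state $o$.

| Rule | Conditions on $X$ | Next value $X'$ |
|---|---|---|
| Read | $O=o$ | $(o',\ U-bW,\ V+b'W,\ 2W,\ Z+1)$ |
| Turn | $O=o,\ U=0,\ W=2^B$ | $(1,\ V,\ 0,\ 1,\ Z+1)$ |
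| Restart | $O=o,\ U=0,\ W=2^B,\ V=I_1$ | $(1,\ I_0,\ 0,\ 1,\ 0)$ |

Let $D$ be the number of rules. Rule $j$ is a list of affine equations $E_{ji}(X,X')=0$. Each involves at most one coordinate of $X'$, with coefficient 1. Take $s=(X,X',\psi)$ with $\psi\in\mathbb R^D$, and impose

$$X_{k+1}=X'_k,\qquad \sum_j\psi_{k+1,j}=1,\qquad \psi_{k+1,j}\,E_{ji}(X_k,X'_k)=0\quad\text{for all }j,i. \tag{4.4}$$

This has the form (3.1), with $m$ and $q$ independent of the instance.

*If a chain exists.* A shortest chain has fewer than $2^B$ links. Carry out each link by $B$ Reads and a Turn, with a Restart in place of the last Turn. Repeating this, with $\psi$ indicating the rule used, gives a periodic exact solution of (4.4) whose entries are $O(B2^B)$.

Choose an integer $S=O(B2^B)$, depending only on $B$, that bounds $\|\bar s_k\|$ for any such solution and the norms of the coefficient rows. Apply Theorem 3.1 with

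$$M=2^{B+1},\qquad \Gamma=19MJ_0,\qquad \delta=2^{-B-3},\qquad \rho=18DS\Gamma^2/\delta.$$

If a chain exists, part *i)* gives $J^*\le J_0$.

*If the variance is small.* Suppose $J(L)<MJ_0$ for some admissible $L$. Since $\Gamma\ge4q+3$, part *ii)* applies with $T=18\Gamma$. It gives $T$ steps with $|Z_k|\le2\Gamma$ and residuals at most $\delta/(3D)$.

In each step some $\psi_{k+1,j}$ is at least $1/(2D)$. Hence $(X_k,X_{k+1})$ satisfies every equation of rule $j$ to within $(2D+1)\delta/(3D)\le\delta$. Assign one such rule to each step.

Every rule except Restart raises the clock by at least $1/2$. Any $8\Gamma+1$ consecutive steps therefore contain a Restart, and the run contains at least two. Divide the steps after one Restart, up to and including the next, into *sweeps*. A sweep is a sequence of Reads closed by a Turn or Restart.

A sweep begins with $(O,V,W)$ within $\delta$ of $(1,0,1)$ in each coordinate. By induction, after $i$ Reads,

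$$|W-2^i|\le(2^{i+1}-1)\delta.$$

If the sweep has $i$ Reads, its closing rule gives $|2^i-2^B|\le2^{i+1}\delta$, so $i=B$. The automaton states named by adjacent rules are integers within $2\delta$ of each other, so they agree. Thus the Reads form an accepting run of $\mathcal D$ on a pair of $B$-bit words $(I,I')$.

Read number $i$, counted from 0, changes $U$ by $-b2^i$ and $V$ by $b'2^i$, each with error at most $2^{i+1}\delta$. Since $U$ ends within $\delta$ of zero, its initial value is within $2^{B+1}\delta=1/4$ of $I$. Likewise, the final value of $V$ is within $1/4$ of $I'$.

Because words are integers, each sweep reads exactly the word written by the previous one. For the same reason the first sweep reads $I_0$ and the last writes $I_1$. Hence a chain exists.

After dividing $Q$ and $R$ by $J_0$, we have $J^*\le1$ if a chain exists and $J^*\ge2^{B+1}$ otherwise. The order is fixed and every entry has $O(B)$ bits, so $\ell=O(B)$. □

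Restricting the design to constant gains does not make it tractable when the order may grow.

**Corollary 4.1.** Fix integers $r\ge1$ and $M\ge2$. For elementary systems of unrestricted order, it is strongly NP-hard to distinguish whether some constant admissible gain has $J\le1$ or all have $J\ge M$.

**Proof.** Exact cover [16] asks for $s\in\{0,1\}^m$ such that certain subsets of the coordinates each sum to 1. Use these linear equations together with $s_{k+1,i}s_{k,i}=s_{k,i}$ in (3.1). Take $S=m+1$, $\Gamma=(4q+4)MJ_0$ and $\rho=24mS\Gamma^2$.

A cover gives a constant gain with $J\le J_0$. Conversely, a constant gain with $J<MJ_0$ has residual at most $1/(4m)$, by part *ii)* with $T=1$. Each coordinate is then within $1/(2m)$ of 0 or 1, and rounding gives a cover. Divide $Q$ and $R$ by $J_0$. All numerators and denominators are polynomially bounded. □

## 5. Existence and Maximum Period

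We now show that Theorems 4.1 and 4.2 are tight. Approximation by periodic sequences is known for sensor scheduling [17]. We need a quantitative version for unbounded gains, and we select the period by a record-time argument in the manner of Pliss [18].

**Theorem 5.1.** Let (1.1) have rational data with $Q,R\succ0$, and let (2.1) be solvable. Let $\epsilon\in(0,1]$ be rational, with its length included in $\ell$.

*i)* If $J^*\le1$, then some admissible gain of period at most $2^{\operatorname{poly}(\ell)}$ has $J\le1+\epsilon$. For fixed $n$, the period is at most $2^{O(\ell)}$.

*ii)* The cases $J^*\le1$ and $J^*>1+\epsilon$ can be distinguished in polynomial space.

**Proof.** By the Cayley–Hamilton theorem, solvability of (2.1) implies $r<n$ [1, Lemma 3.1]. Call a number *moderate* if it is at most $2^{\operatorname{poly}(\ell)}$.

Let $\Sigma_k$ be the covariance of $\chi_k=(\varepsilon_k,w_k,\dots,w_{k+r-1})$. By (2.2), $\chi_k$ is linear in $\chi_{k-1}$ and the new samples $w_{k+r-1},v_{k+r}$. Thus

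$$\Sigma_k=f_{L_k}(\Sigma_{k-1}),\qquad f_L(X)=\mathcal A(L)X\mathcal A(L)^{\rm T}+\mathcal B(L)\operatorname{diag}(Q,R)\,\mathcal B(L)^{\rm T},$$

with $\mathcal A$ and $\mathcal B$ affine in $L$. Note also that $P_k\succeq L_kRL_k^{\rm T}$ and $\operatorname{tr}\Sigma_k=\operatorname{tr}P_k+r\operatorname{tr}Q$.

*A lower bound for all gains.* Given a vector $\chi$, take the scenario $(w_{k-1},\dots,w_{k+r-1})=\chi$, with $v_j=-Cx_j$ for $k\le j\le k+r$. All outputs up to time $k+r$ vanish, so $\hat x_k=0$ and $\chi_k=\chi$. The size is at most $\lambda^{-1/2}\|\chi\|$, where $1/\lambda$ is moderate and independent of the gains.

The map from these whitened samples to $\chi_k$ therefore has a right inverse of norm at most $\lambda^{-1/2}$. The samples enter the recursion in steps $k-r,\dots,k$. Hence

$$\Sigma_k\succeq f_{L_k}\circ\cdots\circ f_{L_{i+1}}(0)\succeq\lambda I\qquad\text{whenever }0\le i<k-r. \tag{5.1}$$

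*Certificates.* A certificate consists of gains $\tilde L_1,\dots,\tilde L_T$ satisfying (2.1) and matrices $X_0,\dots,X_T\succ0$ with

$$f_{\tilde L_j}(X_{j-1})\prec X_j,\qquad X_T\prec X_0,\qquad \frac1T\sum_{j=1}^T\operatorname{tr}(X_j)_{11}\le1+\epsilon, \tag{5.2}$$

where $(\cdot)_{11}$ is the leading $n\times n$ block. The product $\mathcal M=\mathcal A(\tilde L_T)\cdots\mathcal A(\tilde L_1)$ then satisfies $\mathcal MX_0\mathcal M^{\rm T}\prec X_0$, so it is Schur stable. When the gains are repeated periodically, the initial covariance is forgotten, and monotonicity of $f_L$ gives $J\le1+\epsilon$.

*Finding a short certificate.* Suppose $J^*\le1$. Let $\theta=\epsilon/10$, choose $L$ with $J(L)<1+\theta$, and set

$$U_k=\sum_{j=1}^k(\operatorname{tr}P_j-1-2\theta).$$

Call $k$ a *record* if $U_k<U_j$ for all $0\le j<k$. For large $k$ we have $U_k\le-\theta k$, and each step lowers $U$ by at most 2. Records therefore have lower density at least $\theta/2$. At a record, $\operatorname{tr}\Sigma_k\le2+r\operatorname{tr}Q$.

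Cover the positive-semidefinite matrices obeying this trace bound by a moderate number $D$ of cells of diameter at most $\theta\lambda/4$. Some interval of length $\lceil4D(r+2)/\theta\rceil$ beyond time $r$ contains $D(r+2)$ records, of which $r+2$ share a cell. Let $i$ and $i+T$ be the first and last of these. Then $T>r$ is moderate, and

$$\|\Sigma_{i+T}-\Sigma_i\|\le\theta\lambda/4,\qquad \frac1T\sum_{j=1}^T\operatorname{tr}P_{i+j}<1+2\theta. \tag{5.3}$$

For fixed $n$, the numbers $1/\lambda$, $D$ and $T$ are $2^{O(\ell)}$.

Next, define $Y_0=(1+\theta)\Sigma_i$ and $Y_j=f_{L_{i+j}}(Y_{j-1})$. Then $\lambda I\preceq\Sigma_{i+j}\preceq Y_j\preceq(1+\theta)\Sigma_{i+j}$. Since the maps are affine in $X$, (5.1) and (5.3) give

$$Y_T\preceq(1+\theta)\Sigma_{i+T}-\theta\lambda I\preceq Y_0-\tfrac12\theta\lambda I.$$

Put $X_j=(1+\delta)^jY_j$. We can choose $\delta>0$, with $1/\delta$ moderate, so that $(1+\delta)^T\le1+\theta$ and $X_T\preceq X_0-\frac14\theta\lambda I$. Furthermore,

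$$f_{L_{i+j}}(X_{j-1})\preceq(1+\delta)^{j-1}Y_j\preceq X_j-\delta\lambda I.$$

The average in (5.2) is at most $(1+\theta)^2(1+2\theta)\le1+\epsilon/2$. This is a certificate, which proves *i)*.

*Polynomial space.* By (5.3), each $\operatorname{tr}P_{i+j}$ is at most $2T$. Hence all matrices and gains in this certificate have moderate norm. Every inequality holds with a margin whose reciprocal is moderate. We may therefore round all entries to polynomially many bits, rounding the gains in the coordinates of a rational parametrization of (2.1).

A nondeterministic machine guesses and checks the rounded certificate one step at a time. It stores only $X_0$, the current matrices, a counter and a running sum. It accepts if $J^*\le1$ and cannot accept if $J^*>1+\epsilon$. Nondeterministic polynomial space equals PSPACE by Savitch's theorem [19], which proves *ii)*. □

**Corollary 5.1.** Fix $r\ge1$ and consider rational systems with $Q,R\succ0$ for which (2.1) is solvable. Distinguishing $J^*\le1$ from $J^*\ge2$ is PSPACE-complete, already at one fixed order. Among systems of order $5r+13$ with $J^*\le1$ and length at most $\ell$, the worst-case period needed to achieve $J\le2$ is $2^{\Theta(\ell)}$.

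**Proof.** Combine Theorem 4.2 with Theorem 5.1 for $\epsilon=1/2$. For the period, use Theorem 4.1 with $M=3$ and Theorem 5.1 *i)*. □

## 6. Relationship with Existing Minimum-Variance Filters

For $r=0$, the error $\varepsilon_{k-1}$ is uncorrelated with the noise entering step $k$. Minimizing $\operatorname{tr}P_k$ one step at a time then minimizes it at all times [2], [3].

For $r\ge1$ this fails. For example, when $r=1$, equation (2.2) gives

$$\mathbb E[\varepsilon_{k-1}w_{k-1}^{\rm T}]=-L_{k-1}CQ,\qquad k\ge2.$$

The recursion in [1, Fact 2.1] omits such terms. It is the exact covariance of a modified model, in which the samples $w_k,\dots,w_{k+r-1}$ in each $\nu_k$ are replaced by fresh uncorrelated copies. The next result shows that restoring the missing terms is not enough to obtain a good gain.

**Proposition 6.1.** For the system of Theorem 4.1, where $J^*\le1$, both of the following have $J\ge M$:

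*i)* the admissible gain that minimizes the true $\operatorname{tr}P_k$ at each step, given the earlier gains;

*ii)* the gain of [1, Theorem 2.3], started from $P_0=0$.

**Proof.** For *i)*, the free entries in rows $u$ and $\mu$ of $L_k$ are the least-squares coefficients of $\xi^u_k$ and $\xi^\mu_k$ on $(\nu^a_k,\nu^b_k)$. They are unique because $R\succ0$. Suppose these rows vanish before time $k$. Then

$$\xi^u_k=\tau^{-1}w^\mu_{k-2}+w^u_{k-1},\qquad \xi^\mu_k=w^\mu_{k-1},$$

where $w_{-1}=0$. By (2.5), none of these samples affects $(\nu^a_k,\nu^b_k)$, so the rows also vanish at time $k$. Thus $s(L_k)=0$ for all $k$, and (4.1) fails.

The gain in *ii)* is the step-by-step minimizer for the modified model, to which the same argument applies. □

## 7. Remarks

The lower bounds are a consequence of keeping only the estimate $\hat x_k$ in memory. They do not apply to enlarged estimators such as that of [6]. Nor do they concern square systems, for which (2.1) determines the gain.

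The constructed systems are not minimal realizations, and their entries span many orders of magnitude. The unknown input occupies a separate delay line and serves only to fix $r$. We make no claim about well-conditioned systems or about the variance at one prescribed final time. The results of Section 4 do remain true with $\limsup_k\operatorname{tr}P_k$ in place of $J$, since the upper bound in Theorem 3.1 holds at every late time.

Finally, the plant of Section 3 gives a result for control. Drive (2.3) by unit white noise along $\mathsf e_1$, and take as cost the time average of $\mathbb E(\|z_k\|^2+\|u_k\|^2)$. The conclusions of Lemmas 2.3 and 2.4 are then immediate, because the stage cost is the sum of the squared impulse responses. The proof of Theorem 4.2 therefore shows that linear-quadratic control by unconstrained time-varying linear static output feedback is PSPACE-hard to approximate for plants of one fixed order.

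## 8. Conclusions

In this paper, we determined how far the minimum-variance design of the delayed filter (1.2) can be taken, for time-invariant systems with positive-definite noise covariances and time-averaged cost. For each fixed $r\ge1$, the main results are as follows.

1. Approximating the minimum variance is PSPACE-complete, even at fixed order.
2. At order $5r+13$, convergent gains, step-by-step optimal gains and the gain of [1] can all lose an arbitrary factor.
3. At that order, the worst-case period of a near-optimal gain is exponential in the length of the data.
4. Approximating the variance of the best constant gain is strongly NP-hard when the order is unrestricted.

The smallest order at which these effects occur remains open, as does their extent in structured models such as compartmental systems.
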